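# Minimax Localization of Faint Multidimensional Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function on $[0,1]^d$, $d\ge2$, is observed with i.i.d. errors on a regular grid of $n$ points. It is of class $\mathscr C^k$ on either side of a boundary that satisfies a two-sided corkscrew condition, and it jumps by at least $\Delta_n$ across that boundary. We ask how accurately the boundary can be located in Hausdorff distance. Our estimator uses $k$ and a bound on the $\mathscr C^k$ norms, but needs neither $\Delta_n$ nor any moment of the errors. It attains the almost sure rate $(\log n/n\Delta_n^2)^{1/d}$ when $\Delta_n$ exceeds a multiple of $(\log n/n)^{k/(2k+d)}$. If $\kappa=k(d-2)-d$ is positive, it continues to converge for a range of polynomially smaller jumps, at the rate $(n^{2k-1}\Delta_n^{4k+d})^{-1/\kappa}$ up to logarithms. For Gaussian errors and $\Delta_n=n^{-\gamma}$, the first rate is minimax and the second is minimax up to a factor $n^{o(1)}$. The minimax exponent is determined for every $\gamma\ge0$ except one critical value, beyond which no estimator is uniformly consistent.

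*Key words and phrases:* change-point, edge, Hausdorff distance, heavy tails, jump size, minimax rate, nonparametric regression, strong consistency.

## 1. Introduction

Locating the surface along which a regression function jumps is the statistical form of edge detection. Müller and Song (1994) studied this problem for gridded observations of

$$g(x)=h(x)+\Delta_nf(x)1_{C_2}(x),\qquad x\in[0,1]^d,\tag{1.1}$$

where $h,f\in\mathscr C^k$ and $|f|\ge1$ on the boundary $\Gamma_0$ of $C_2$. Their Theorem 4.1 shows that a maximin estimator, built from kernels with bandwidth $b$, almost surely lies within distance $O(b)$ of $\Gamma_0$. It requires more than four moments of the errors, and

$$\{b^k+n^{-1/d}+(\log n/nb^d)^{1/2}\}/\Delta_n\to0.\tag{1.2}$$

Thus the jump has to dominate $(\log n/n)^{k/(2k+d)}$, the uniform error in estimating $h$.

Jumps of fixed size are now well understood. With Gaussian errors, the minimax Hausdorff rate is $(\log n/n)^{1/d}$ for Lipschitz graphs (Korostelev and Tsybakov, 1993) and for jump sets of positive $\mu$-reach (Henneuse, 2024). Local least squares and wavelet methods were studied by Qiu and Yandell (1997) and Wang (1998), robust kernels by Garlipp and Müller (2007), and confidence sets by Bengs, Eulert, and Holzmann (2019). We know of no published result giving the rate of localization for jumps that are too small for (1.2).

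Here we describe how the rate depends on the jump. Put $\kappa=k(d-2)-d$, $\gamma_0=k/(2k+d)$, and

$$\gamma^*=\begin{cases}\gamma_0,&\kappa\le0,\\ (2k-1)/(4k+d),&\kappa>0,\ d\le4k,\\ k(d-2)/d^2,&\kappa>0,\ d>4k.\end{cases}\tag{1.3}$$

If $\kappa>0$, then $\gamma^*$ is the smaller of the last two expressions and exceeds $\gamma_0$. For $d\ge2$, Gaussian errors, $\Delta_n=n^{-\gamma}$, and the boundaries of Section 2, we show that the minimax Hausdorff risk is $n^{-\vartheta(\gamma)+o(1)}$ when $0\le\gamma<\gamma^*$, where

$$\vartheta(\gamma)=\begin{cases}(1-2\gamma)/d,&\gamma\le\gamma_0,\\ \{2k-1-(4k+d)\gamma\}/\kappa,&\gamma>\gamma_0.\end{cases}\tag{1.4}$$

For $\gamma>\gamma^*$ the risk stays bounded away from zero. The upper bounds hold almost surely for every error distribution, and the lower bounds hold already for Lipschitz graphs in model (1.1).

The main contribution is the second branch of (1.4). A window of side $r$ contains $(r/w)^d$ cubes of side $w$, and a boundary passing through it cuts at least of the order of $(r/w)^{d-1}$ of them. For $d\ge3$ this exceeds the square root of their total number, so a sum of squares can reveal a jump that is invisible in each cube. The lower bound has to compare two boundaries which are both detectable but lie in different places.

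Several ideas are borrowed. Sums of squared coefficients are classical in testing (Ingster and Suslina, 2003). Carpentier (2015) used them to test smoothness, and Chatterjee and Zeitouni (2018) used quadratic statistics to detect faint paths. Our projections are discrete versions of those of Alpert (1993). Characteristic functions were applied to change-points by Hušková and Meintanis (2006), and our preference for small significant windows follows Baranowski, Chen, and Fryzlewicz (2019). The lower bound combines unpredictable multiscale priors, as in Arias-Castro et al. (2008), moment matching, as in Lepski, Nemirovski, and Spokoiny (1999), and cumulant expansions performed one scale at a time, as in Benfatto et al. (1978).

Section 2 lists the assumptions and Section 3 defines the estimator. The results are stated in Section 4. The upper bound is proved in Section 5 and the lower bounds in Section 6.

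## 2. Faint Boundaries

Let $d\ge2$ and $k\ge1$ be integers and $\Omega=[0,1]^d$. We write $B(y,r)$ for a Euclidean ball and $d_H$ for the two-sided Hausdorff distance. The norm $\|\cdot\|_{\mathscr C^k}$ is the largest supremum of a partial derivative of order at most $k$. We assume the following.

(A1) $Y_i=g(x_i)+\varepsilon_i$, $1\le i\le n$. For each $n$ the errors are i.i.d., with an arbitrary unknown distribution that does not depend on $n$.

(A2) The $x_i$ are the points with coordinates $(i_l-1/2)/n_l$, $1\le i_l\le n_l$, where $n=\prod_{l=1}^d n_l$ and $\min_ln_l\ge c_0n^{1/d}$ for a constant $c_0>0$.

(A3) $\Omega$ is the disjoint union of nonempty sets $C_1,C_2$, with common boundary $\Gamma_0$ relative to $\Omega$. For a constant $\sigma\in(0,1)$, all $y\in\Gamma_0$ and all $0<r\le\sigma$, each of $C_1\cap B(y,r)$ and $C_2\cap B(y,r)$ contains a ball of radius $\sigma r$.

(A4) $g=g_l$ on $C_l$, where $\|g_l\|_{\mathscr C^k(\Omega)}\le L$ for $l=1,2$, and $|g_1-g_2|\ge\Delta_n$ on $\Gamma_0$. Here $0<\Delta_n\le1\le L$.

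Condition (A3) is the two-sided corkscrew condition. It allows corners and disconnected regions. It follows from the assumption of Müller and Song that opposite cubes fit on the two sides of every boundary point. Model (1.1) is a special case of (A4).

Let $\mathscr G(\Delta_n)$ be the class defined by (A3) and (A4). For lower bounds we use the class $\mathscr G_0(\Delta_n)$ of functions $h+\Delta_n1_{C_2}$ with $\|h\|_{\mathscr C^k}\le1$ and

$$\{x_d>\psi(x')\}\subset C_2\subset\{x_d\ge\psi(x')\},\qquad x=(x',x_d)\in\Omega,\tag{2.1}$$

where $\psi$ is 1-Lipschitz with values in $[1/4,3/4]$. It is contained in $\mathscr G(\Delta_n)$ if $\sigma\le1/(8\sqrt d)$ and $L\ge2$.

## 3. The Local Energy Method

A *scale* is a number $w\in\{1/2,1/4,\dots\}$ with $w\ge2k/(c_0n^{1/d})$. Let $\mathscr Q_w$ consist of the cubes $x+[0,w]^d\subset\Omega$ with $x\in(w/2)\mathbb Z^d$. For each $y\in\Omega$, one of these cubes contains $B(y,w/4)\cap\Omega$. A design point is assigned to a cube if it belongs to its half-open version.

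For a cube $Q$, let $\Pi_Q$ be the orthogonal projection of $\mathbb C^n$ onto the vectors which vanish off $Q$ and agree on $Q$ with a polynomial of degree less than $k$. For scales $w\le r$ and a *window* $W\in\mathscr Q_r$, put

$$P_Q=\sum_{Q'}\Pi_{Q'}-\Pi_Q,\qquad P_{W,w}=\sum_{Q\in\mathscr Q_w,\ Q\subset W}P_Q,$$

where $Q'$ runs over the $2^d$ dyadic children of $Q$. Each child has at least $k$ design points in every direction. Hence the $P_Q$ are real orthogonal projections, all of the same rank. The matrix $P_{W,w}$ is nonnegative definite and has operator norm at most $2^d$. Its trace is $O((r/w)^d)$ and does not depend on the position of $W$.

With $Z_\lambda=(e^{\mathrm i\lambda Y_i})_{i\le n}$, define the *local energy*

$$T(W,w)=\int_0^1Z_\lambda^*P_{W,w}Z_\lambda\,d\lambda=\sum_{i,j}(P_{W,w})_{ij}\frac{\sin(Y_i-Y_j)}{Y_i-Y_j},\tag{3.1}$$

where $\sin0/0=1$. Fix a constant $B\ge1$ and set

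$$\tau(r,w)=nr^dw^{2k}+(r/w)^{d/2}\log n.$$

A window $W\in\mathscr Q_r$ is *flagged* if, for some scale $w\le r$,

$$T(W,w)-\min_{W'\in\mathscr Q_r}T(W',w)>B\,\tau(r,w).\tag{3.2}$$

The variance of $e^{\mathrm i\lambda Y_i}$ does not depend on $g(x_i)$, so the subtraction in (3.2) removes the unknown mean contribution of the noise.

The estimator $\hat\Gamma$ is the union of those flagged windows which meet no strictly smaller flagged window. If no window is flagged, put $\hat\Gamma=\Omega$.

## 4. Rates of Convergence of Boundary Estimators

Write $N=n/\log n$ and

$$\rho_n=\begin{cases}(N\Delta_n^2)^{-1/d},&\kappa\le0,\\ \max\{(N\Delta_n^2)^{-1/d},\ (N^{2k-1}\Delta_n^{4k+d})^{-1/\kappa}\},&\kappa>0.\end{cases}\tag{4.1}$$

The maximum equals its first term exactly when $\Delta_n\ge N^{-\gamma_0}$.

**Theorem 4.1.** *Assume* (A1)–(A4) *and let $B\ge B_0$, where $B_0$ depends only on $d,k,c_0,L$. There are constants $K_1,K_2,n_0$, depending also on $B$, $\sigma$ and the error distribution, such that*

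$$P\{d_H(\hat\Gamma,\Gamma_0)>K_2\rho_n\}\le n^{-2}\tag{4.2}$$

*whenever $n\ge n_0$ and $\Delta_n\ge K_1N^{-\gamma^*}$. If the last inequality holds for all large $n$, then $d_H(\hat\Gamma,\Gamma_0)=O(\rho_n)$ a.s.*

Condition (1.2) implies $\Delta_nN^{\gamma_0}\to\infty$ and $\rho_n=o(b)$. So for $d\ge2$, under the assumptions of Müller and Song, their bound $O(b)$ is replaced by $o(b)$, and their moment condition can be dropped. The bound (4.2) also controls the distance from each point of $\Gamma_0$ to $\hat\Gamma$.

Unlike their estimator, ours uses a bound on $L$. If none is available, one may let $B=B_n\to\infty$ and read the rate from (5.2) below. For a fixed jump and $B_n\le\log n$, it is $(B_n\log n/n)^{1/d}$.

Call a sequence $R_n$ *unattainable* if

$$\liminf_{n\to\infty}\ \inf_{\tilde\Gamma}\ \sup_{g\in\mathscr G_0(\Delta_n)}P\{d_H(\tilde\Gamma,\Gamma_0)\ge R_n\}\ge1/2,$$

where the infimum is over all estimators.

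**Theorem 4.2.** *Assume* (A1), (A2) *with standard normal errors. There is $c>0$ such that the following hold.*

(i) *If $n^{-\gamma^*}\le\Delta_n\le1$, then $c(N\Delta_n^2)^{-1/d}$ is unattainable.*

(ii) *If $\Delta_n=n^{-\gamma}$ with $\gamma_0<\gamma<\gamma^*$, then $n^{-\vartheta(\gamma)-\epsilon}$ is unattainable for every $\epsilon>0$.*

(iii) *If $\Delta_n=n^{-\gamma}$ with $\gamma>\gamma^*$, then the constant $c$ is unattainable.*

Part (i) is a standard argument, included for completeness. The two theorems are proved at the ends of Sections 5 and 6. Since $d_H(\hat\Gamma,\Gamma_0)\le\sqrt d$, they give the following.

**Corollary 4.1.** *Assume* (A1), (A2) *with standard normal errors, $\sigma\le1/(8\sqrt d)$ and $L\ge2$. Over either of the classes $\mathscr G_0(n^{-\gamma})$ and $\mathscr G(n^{-\gamma})$, the risk $\inf_{\tilde\Gamma}\sup_gE\,d_H(\tilde\Gamma,\Gamma_0)$ is*

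- *of exact order $(\log n/n^{1-2\gamma})^{1/d}$ if $0\le\gamma<\gamma_0$;*
- *equal to $n^{-\vartheta(\gamma)+o(1)}$ if $\gamma_0\le\gamma<\gamma^*$;*
- *bounded away from zero if $\gamma>\gamma^*$.*

As $\gamma\uparrow\gamma^*$, the exponent tends to $1/(2k+d)$, to $0$, and to $(d-4k)/d^2$ in the three cases of (1.3). Accuracy is therefore lost gradually in the second case and abruptly in the other two. In the third case, the best scale $w$ reaches the grid spacing. We do not determine the risk at $\gamma=\gamma^*$, or the subpolynomial factor when $\gamma_0\le\gamma<\gamma^*$.

## 5. Uniform Bounds for Local Energies

Let $\varphi$ be the characteristic function of the errors, let $G_\lambda=(e^{\mathrm i\lambda g(x_i)})_{i\le n}$, and put

$$S(W,w)=\int_0^1|\varphi(\lambda)|^2G_\lambda^*P_{W,w}G_\lambda\,d\lambda,\qquad v_0=\int_0^1(1-|\varphi(\lambda)|^2)\,d\lambda.$$

The constants $c,C$ in this section do not depend on $B$. In Lemma 5.1 and Lemma 5.2(i) they depend only on $d,k,c_0,L$.

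**Lemma 5.1.** *For large $n$, with probability at least $1-n^{-2}$, all scales $w\le r$ and all $W\in\mathscr Q_r$ satisfy*

$$|T(W,w)-v_0\operatorname{tr}P_{W,w}-S(W,w)|\le\tfrac12S(W,w)+C(r/w)^{d/2}\log n.\tag{5.1}$$

*Proof.* Write $Z_\lambda=\varphi(\lambda)G_\lambda+\xi_\lambda$. The coordinates of $\xi_\lambda$ are independent, centered, bounded by 2, and of variance $1-|\varphi(\lambda)|^2$. Hence $ET=v_0\operatorname{tr}P_{W,w}+S$.

Let $A$ be a real matrix and $\zeta$ a real vector with independent centered coordinates bounded by 2. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1), in its moment form, states that for $q\ge2$

$$\|\zeta^TA\zeta-E\zeta^TA\zeta\|_{L^q}\le C(\sqrt q\,\|A\|_{\rm HS}+q\|A\|_{\rm op}).$$

Apply this with $A=P_{W,w}$ to the real and imaginary parts of $\xi_\lambda$. For the cross term, Hoeffding's inequality gives $\|G_\lambda^*A\xi_\lambda\|_{L^q}\le C(q\,G_\lambda^*AG_\lambda)^{1/2}$. Integrating in $\lambda$, with the inequalities of Minkowski and Jensen, we obtain

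$$\|T-ET\|_{L^q}\le C\{q(r/w)^{d/2}+(qS)^{1/2}\}.$$

Take $q=5\log n$. By Markov's inequality, $|T-ET|$ exceeds $e$ times this bound with probability at most $n^{-5}$. There are $O(n\log n)$ pairs $(W,w)$, and $eC(qS)^{1/2}\le S/2+C'q$. ∎

**Lemma 5.2.** (i) *If $W\in\mathscr Q_r$ misses $\Gamma_0$, then $S(W,w)\le Cnr^dw^{2k}$.*

(ii) *There is an integer $s=s(d,\sigma)$ with the following property. If $r\le\sigma$, $Cn^{-1/d}\le w\le r/(8\sqrt d)$ and $w^k\le c\Delta_n$, then every $y\in\Gamma_0$ lies in a window $W\in\mathscr Q_r$ with*

$$\max_{0\le j<s}S(W,2^{-j}w)\ge c\,n\Delta_n^2wr^{d-1}.$$

*Proof.* (i) The window lies in one of the sets $C_l$, and $P_Q$ annihilates polynomials of degree less than $k$. Taylor's formula for $e^{\mathrm i\lambda g_l}$ gives $|P_QG_\lambda|^2\le Cnw^{d+2k}$. Now sum over $Q$.

(ii) Choose $W\supset B(y,r/4)\cap\Omega$. The ball $B(y,r/8)$ contains a ball of radius $\sigma r/8$ in $C_1$ and another in $C_2$. Translate the segment joining their centers by any orthogonal vector of length less than $\sigma r/8$. The translate meets $\Gamma_0$. So $\Gamma_0\cap B(y,r/8)$ contains at least $c(r/w)^{d-1}$ points at mutual distances greater than $2\sqrt d\,w$. For each such point $z$, choose $Q\in\mathscr Q_w$ containing $B(z,w/4)\cap\Omega$. These cubes are disjoint and lie in $W$.

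Take $s$ with $2^{-s}\sqrt d<\sigma/4$. By (A3), $Q$ has dyadic descendants $Q_1\subset C_1$ and $Q_2\subset C_2$ of generation $s$. Let $p$ be the polynomial representing $\Pi_QG_\lambda$, and let $p_l$ be the Taylor polynomial of degree $k-1$ of $e^{\mathrm i\lambda g_l}$ at $z$. Write $|\cdot|_{Q_l}$ for the Euclidean norm over the design points of $Q_l$. Sum over the descendants $Q'$ of $Q$ of generations $0,\dots,s-1$. The spaces of piecewise polynomials are nested, so

$$\Big(\sum_{Q'}|P_{Q'}G_\lambda|^2\Big)^{1/2}\ge\max_l|\Pi_{Q_l}G_\lambda-p|_{Q_l}\ge\max_l|p_l-p|_{Q_l}-C(nw^d)^{1/2}w^k.$$

When $wn^{1/d}$ is large, Riemann sums and the equivalence of norms on polynomials give $|p_l-p|_{Q_l}\ge c(nw^d)^{1/2}\sup_Q|p_l-p|$. The last maximum is therefore at least $c(nw^d)^{1/2}|p_1(z)-p_2(z)|$.

Choose $\lambda_0\in(0,1/L]$ such that $|\varphi|\ge1/2$ on $[0,\lambda_0]$. For $\lambda\in[\lambda_0/2,\lambda_0]$,

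$$|p_1(z)-p_2(z)|=2\big|\sin\{\lambda(g_1(z)-g_2(z))/2\}\big|\ge\lambda_0\Delta_n/\pi.$$

If $w^k/\Delta_n$ is small enough, each $Q$ thus contributes at least $cnw^d\Delta_n^2$ to $\sum_{j<s}S(W,2^{-j}w)$. ∎

*Proof of Theorem 4.1.* We work on the event (5.1). The left side of (3.2) is at most $\frac32S(W,w)+C(r/w)^{d/2}\log n$. By Lemma 5.2(i), every flagged window meets $\Gamma_0$ once $B\ge B_0$.

If $r$ is small, (A3) shows that some window of side $r$ misses $\Gamma_0$. The left side of (3.2) is then at least $\frac12S(W,w)-C\tau(r,w)$. Also $\tau(r,2^{-j}w)\le C\tau(r,w)$ for $j<s$. By Lemma 5.2(ii), there is a constant $K\ge1$, independent of $B$, such that every $y\in\Gamma_0$ lies in a flagged window of side $r=uw$, provided that $r\le1/K$ and

$$u\ge8\sqrt d,\qquad w\ge Kn^{-1/d},\qquad \Delta_n^2\ge KBuw^{2k},\qquad N\Delta_n^2w^du^{d/2-1}\ge KB.\tag{5.2}$$

In that case, a window retained in $\hat\Gamma$ contains a point of $\Gamma_0$ and so meets a flagged window of side $r$. Its own side is therefore at most $r$. Conversely, start from a flagged window of side $r$ containing $y\in\Gamma_0$, and pass to a smaller intersecting flagged window as long as one exists. The process ends at a retained window within distance $\sqrt d\,(r+r/2+\cdots)$ of $y$. Hence $d_H(\hat\Gamma,\Gamma_0)\le2\sqrt d\,r$.

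Rounding $w$ down and $u$ up to powers of two affects only the constants, and $d_H\le Cr$ is trivial when $r>1/K$. After enlarging $K$, we conclude that any real $u,w$ satisfying (5.2) give $d_H(\hat\Gamma,\Gamma_0)\le Cuw$.

Suppose first that $\Delta_n\ge K_1N^{-\gamma_0}$. Take $u=8\sqrt d$ and $w=(KB/N\Delta_n^2)^{1/d}$. Then $w\ge N^{-1/d}$, and $\Delta_n^2/w^{2k}$ is a constant multiple of $(N\Delta_n^{2+d/k})^{2k/d}$. So (5.2) holds if $K_1\ge1$ and $n$ are large.

Suppose next that $\kappa>0$ and $N^{-\gamma^*}\le\Delta_n<K_1N^{-\gamma_0}$. For a small constant $a$, take

$$w=a(N\Delta_n^d)^{1/\kappa},\qquad u=\frac{\Delta_n^2}{KBw^{2k}}=\frac{(N\Delta_n^{2+d/k})^{-2k/\kappa}}{KBa^{2k}}.$$

Then $N\Delta_n^2w^du^{d/2-1}=(KB)^{1-d/2}a^{-\kappa}$, so the first and last conditions of (5.2) hold for small $a$. The third holds with equality. Since $\gamma^*\le k(d-2)/d^2$, we have $w\ge aN^{-1/d}$, which gives the second for large $n$. Finally, $uw$ is a constant multiple of $(N^{2k-1}\Delta_n^{4k+d})^{-1/\kappa}$.

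This proves (4.2). The almost sure statement follows from the Borel–Cantelli lemma. ∎

## 6. Indistinguishable Boundaries

Parts (ii) and (iii) of Theorem 4.2 rest on the following result.

**Theorem 6.1.** *Assume* (A2). *There is $R_0=R_0(d,k)\in(0,1)$ with the following property. Let $\Delta=n^{-\gamma}$ with $0<\gamma<k/d$, and let $\Delta^{1/k}\le R=R_n\le R_0$. Suppose that, for fixed $\eta>0$ and $\alpha,\beta\ge0$ with $\alpha+\beta=d/2-1$,*

$$\max_{n^{-1/d}\le r\le\Delta^{1/k}}n\Delta^2r^d(\Delta/r^k)^{2\alpha}(R/r)^\beta=O(n^{-\eta}).\tag{6.1}$$

*Then there are a constant $v$ and, for large $n$, two priors on functions $h+\Delta1_{C_2}$, with $\|h\|_{\mathscr C^k}\le v$ and $C_2$ as in* (2.1), *such that:*

- *boundaries drawn from different priors are always at Hausdorff distance at least $R$;*
- *with $N(0,v)$ errors, the total variation distance between the two laws of the data tends to zero.*

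The boundary will be displaced at random on finitely many scales. We average over these displacements from the finest scale upward. Each averaging dilutes the cumulants of the jump over a wider region. Once a cumulant is dilute enough, we cancel it by a smooth random addition to $h$.

Put $\delta=n^{-\eta/4}$. Fix integers $m$ and $J$ with $n\delta^{m+1}\to0$ and $J\ge4d/\eta$, and set

$$M=(Rn^{1/d})^{1/J},\qquad r_j=n^{-1/d}M^j\quad(0\le j\le J).$$

Then $r_J=R$, $M\to\infty$, and $M^{d^2}\le1/\delta$. Implied constants may depend on $d,k,c_0,m,J$ and the constant in (6.1). They are uniform in $n$, in positions, and in the values of all random variables.

### The random boundary

Move the origin to the center of $\Omega$. Let $\Theta$ be a rotation taking $(1,\dots,1)$ to $(0,\dots,0,\sqrt d)$, and put

$$\Theta_j=r_j\operatorname{diag}(2^jd,\dots,2^jd,1)\,\Theta,\qquad \mathscr K_j=\Theta_j[0,\infty)^d.$$

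The section of the cone $\mathscr K_j$ at height 1 is a centered regular simplex of inradius $2^jd/\sqrt{d-1}$. Hence $\mathscr K_0\supset\{x_d\ge|x'|\}$, and $\mathscr K_{j-1}\setminus\{0\}$ lies in the interior of $\mathscr K_j$. Let $\Lambda_0$ be the design grid, and let $\Lambda_j=\Theta_j\mathbb Z^d$ for $j\ge1$. Only the $O(r_j^{-d})$ sites of $\Lambda_j$ within $O(r_j)$ of $\Omega$ will matter.

Let $\omega$ be a compactly supported Lipschitz function equal to 1 on $[0,1]^d$. With independent uniform variables $\xi_l$ on $[0,1]$, define

$$u(x)=2\operatorname{dist}\Big(\sum_{l\in\mathbb Z^d}\xi_l\,\omega(x-l),\ \mathbb Z\Big).$$

This field is $O(1)$-Lipschitz. Each $u(x)$ is uniform on $[0,1]$, because one of the weights equals 1. For $1\le j\le J$, let each coordinate of $U_j(x)\in\mathbb R^d$ be a sum of $k+1$ copies of $u(ax/r_j)$. All copies are independent, and $a>0$ is a small constant. Taking integer parts coordinatewise, put

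$$\Phi_j(x)=\Theta_j\lfloor\Theta_j^{-1}x+U_j(x)\rfloor\in\Lambda_j.$$

The two priors start from the two functions on $\Lambda_J$ given by

$$\chi_J(\Theta_Jl)=1\Big\{\sum l_i\ge0\Big\},\qquad\chi_J(\Theta_Jl)=1\Big\{\sum l_i\ge0\ \text{ or }\ \min l_i\ge-2k-5\Big\}.\tag{6.2}$$

These differ at $O(1)$ sites. Define $\chi_{j-1}=\chi_j\circ\Phi_j$ on $\Lambda_{j-1}$, and let $C_2=\{x\in\Omega:\chi_1(\Phi_1(x))=1\}$.

For $z\in\Lambda_j$ with $j\ge1$, put $b_{j,z}(x)=P\{\Phi_j\circ\dots\circ\Phi_1(x)=z\}$. For $z\in\Lambda_0$, let $b_{0,z}$ be a smooth bump of width of order $r_0$, equal to 1 at $z$ and to 0 at the other design points. Let $F_j=\sum_z\chi_j(z)b_{j,z}$. On the design grid we then have $F_0=1_{C_2}$ and

$$F_j-F_{j+1}=\sum_{z\in\Lambda_j}\{\chi_j(z)-E[\chi_j(z)\mid\chi_{j+1}]\}\,b_{j,z}.\tag{6.3}$$

**Lemma 6.1.** *For suitable $a$ and $R_0$, and for large $n$, the following hold.*

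(i) *$C_2$ has the form* (2.1) *in the original coordinates. Boundaries arising from different choices in* (6.2) *are at Hausdorff distance at least $R$.*

(ii) *$b_{j,z}$ is supported within $O(r_j)$ of $z$, and $\|r_j^kb_{j,z}\|_{\mathscr C^k}=O(1)$.*

(iii) *Given $\chi_{j+1}$, the probability that $\chi_j$ is nonconstant on a given ball of radius $O(r_j)$ is $O(1/M)$.*

*Proof.* (i) For $x\in\mathscr K_{j-1}$, every coordinate of $\Theta_j^{-1}x$ is at least $c|x|/r_j$. For small $a$ it follows that $y-x\in\mathscr K_{j-1}$ implies $\Phi_j(y)-\Phi_j(x)\in\mathscr K_j$. Both functions (6.2) are nondecreasing along $\mathscr K_J$. So $1_{C_2}$ is nondecreasing along $\mathscr K_0$, and its boundary is a 1-Lipschitz graph.

Each coordinate of $\Theta_J^{-1}\Phi_J\circ\dots\circ\Phi_1(x)$ is within $k+2$ of that of $\Theta_J^{-1}x$. The coordinates of $\Theta_J^{-1}x$ have sum $\sqrt d\,x_d/R$. The first boundary therefore lies in $\{|x_d|\le\sqrt d(k+2)R\}$, and the second in $\{|x_d|\le\sqrt d(3k+7)R\}$. For the second choice, the point with $x'=0$ and $x_d=-\sqrt d(k+3)R$ belongs to $C_2$. This gives (i) with $R_0=1/\{4\sqrt d(3k+7)\}$.

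(ii) The case $j=0$ is clear. For $j\ge1$ put $S_j\phi(x)=E\phi(\Phi_j(x))$, so that $b_{j,z}=S_1\cdots S_j1_{\{z\}}$. If $\xi$ is uniform on $[0,1]$ and $f$ is a sequence, the derivative of $s\mapsto Ef(\lfloor s+\xi\rfloor)$ is $f(\lfloor s\rfloor+1)-f(\lfloor s\rfloor)$ almost everywhere. Hence $S_j\phi\in\mathscr C^k$, and its derivatives of order $i\le k$ are bounded by $O(r_j^{-i})$ times the largest $i$th difference of $\phi$ on $\Lambda_j$. So $S_j1_{\{z\}}$ has $i$th derivatives $O(r_j^{-i})$, and $S_{j-1},\dots,S_1$ preserve these bounds up to constants. The statement about the support follows from $|\Phi_i(x)-x|=O(r_i)$.

(iii) The map $x\mapsto\Theta_{j+1}^{-1}x+U_{j+1}(x)$ varies by $O(1/M)$ on the ball. If $\chi_j$ is nonconstant there, some coordinate of this map, evaluated at the center, is within $O(1/M)$ of an integer. Each coordinate is uniform modulo 1. ∎

### Approximation of Laplace transforms

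Let $t=(t_x)_{x\in\Lambda_0}$. If $\pi$ is the law of a bounded random function $H$, put $\hat\pi(t)=Ee^{\langle H,t\rangle}$, where $\langle H,t\rangle=\sum_xH(x)t_x$. Let $|G|_v$ denote the total variation norm of the signed measure with Laplace transform $G(t)e^{v|t|^2/2}$. This norm is nonincreasing in $v$, and

$$|\hat\pi G|_v\le|G|_v,\qquad\Big|\prod_iG_i\Big|_{Kv}\le\prod_i|G_i|_v\tag{6.4}$$

if each variable occurs in at most $K$ of the $G_i$. For the second inequality, give each $G_i$ Gaussian noise of variance $v$ in its own variables only, and convolve.

For a homogeneous polynomial $A$, let $\|A\|$ be the Euclidean norm of its symmetric coefficient tensor. For a polynomial $D$ with homogeneous parts $D_p$, put $\|D\|_\delta=\sum_p\delta^{-p}\|D_p\|$. Both norms are submultiplicative. We use the following terms.

- A real polynomial $D$ is *small* if it has degree at most $m$, no constant term, and $\|D\|_\delta=O(1)$.
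- $\operatorname{ex}(D)$ is $e^D$ with all terms of degree greater than $m$ deleted.
- $G\equiv G'$ means equality up to terms of degree greater than $m$.
- $G\approx_\mu G'$ means $|G-G'|_v=O(\mu\delta^{m+1})$ for some $v=O(1)$.

**Lemma 6.2.** (i) *If $G\equiv G'$ are polynomials of degree at most $\delta^{-2}$ with $\|G\|_\delta+\|G'\|_\delta=O(1)$, then $G\approx_1G'$. In particular, $\prod\operatorname{ex}(D_i)\approx_1\operatorname{ex}(\sum D_i)$ for $O(M^d)$ small polynomials with $\sum\|D_i\|_\delta=O(1)$.*

(ii) *If $D$ is small, then $|\operatorname{ex}(D)-1|_1=O(\delta)$ and $|\operatorname{ex}(D)|_1\le1+O(\delta^{m+1})$.*

(iii) *If $D$ is small and linear, then $e^D\approx_1\operatorname{ex}(D)$.*

*Proof.* The measure associated with a monomial has the corresponding Hermite polynomial as its density with respect to the standard Gaussian law. Hence $|A|_1\le\sqrt{p!}\,\|A\|$ for $A$ homogeneous of degree $p$. Part (i) follows because $\sqrt{p!}\,\delta^p$ is nonincreasing for $p\le\delta^{-2}$. Part (iii) follows by summing $\|D\|^p/\sqrt{p!}$ over $p>m$.

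In (ii) the density is $1+Z$, where $Z$ is a centered polynomial of degree at most $m$ in Gaussian variables, with $\|Z\|_{L^2}=O(\delta)$. For such polynomials, $\|Z\|_{L^q}\le C_{m,q}\|Z\|_{L^2}$ in every dimension (Janson, 1997, Theorem 5.10). Therefore

$$E|1+Z|=1+2E(1+Z)_-\le1+2E|Z|^{m+1}=1+O(\delta^{m+1}).\qquad∎$$

Consider a product of transforms of probability laws and of $O(n)$ factors $\operatorname{ex}(D)$, where the $D$ are small and each variable occurs in $O(1)$ of them. By (6.4), Lemma 6.2(ii) and $n\delta^{m+1}\to0$, it has $|\cdot|_v=O(1)$ for some $v=O(1)$. Multiplication by such a product therefore preserves $\approx_\mu$. All products below are of this kind. We may thus replace factors one group at a time, adding the indices $\mu$. Taking expectations also preserves $\approx_\mu$.

**Lemma 6.3.** *For $y\in\Lambda_{j+1}$, let $V_y$ be a small random polynomial which depends only on the variables $t_x$ and the values $U_{j+1}(x)$ with $|x-y|=O(r_{j+1})$. Define $V'_y$ by deleting the terms of degree greater than $m$ from*

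$$\sum_{q=1}^m\frac1{q!}\sum_{y_2,\dots,y_q}\operatorname{cum}(V_y,V_{y_2},\dots,V_{y_q}),\tag{6.5}$$

*where $\operatorname{cum}$ denotes the joint cumulant. Then only sites within $O(r_{j+1})$ of $y$ contribute to* (6.5), *$V_y'$ is small, and*

$$E\prod_y\operatorname{ex}(V_y)\approx_n\prod_y\operatorname{ex}(V'_y).$$

*Proof.* Enumerate as $\xi_1,\xi_2,\dots$ the $O(n)$ relevant independent variables that generate $U_{j+1}$. Let $E_s$ integrate out the first $s$ of them, and define $V_y^s$ like $V'_y$, with cumulants taken under $E_s$. Then $V_y^0=V_y$, and the last $V^s_y$ is $V'_y$.

A joint cumulant vanishes if its arguments split into two independent groups. So only the $O(1)$ sites within $O(r_{j+1})$ of $y$ contribute to $V^s_y$, and $V^s_y$ is small, uniformly in $s$. By the definition of cumulants,

$$\exp\sum_yV^s_y\equiv E_s\exp\sum_yV_y.$$

Outside a set $Y$ of $O(1)$ sites, $V^s_y$ does not involve $\xi_{s+1}$ and equals $V_y^{s+1}$. Cancelling the invertible series contributed by those sites gives

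$$E_{\xi_{s+1}}\prod_{y\in Y}\operatorname{ex}(V^s_y)\equiv\prod_{y\in Y}\operatorname{ex}(V^{s+1}_y).$$

By Lemma 6.2(i), we may replace $\equiv$ by $\approx_1$. Multiply by the other factors, integrate over the remaining variables, and sum over $s$. ∎

Call a small polynomial $A$ *tunable at* $z\in\Lambda_j$ if it involves only variables within $O(r_j)$ of $z$ and there are laws $\pi_s$, $-1\le s\le1$, such that

$$\hat\pi_s\approx_{M^{jd}}\operatorname{ex}(sA)\,\hat\pi_0\quad\text{uniformly in }s.\tag{6.6}$$

Here each $\pi_s$ must be the law of a random function that is supported within $O(r_j)$ of $z$ and has $\mathscr C^k$ norm $O(1)$.

**Lemma 6.4.** *Let $y\in\Lambda_{j+1}$. Let $A_1,\dots,A_\ell$ be tunable at sites of $\Lambda_j$ within $O(r_{j+1})$ of $y$, with $O(1)$ polynomials per site and $\sum\|A_i\|_\delta=O(1)$. Then the following are tunable at $y$:*

(i) *$\sum\epsilon_iA_i$, whenever all $|\epsilon_i|\le1$;*

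(ii) *$A=F(A_1,\dots,A_\ell)$, whenever $\deg A\le m$ and $F$ is a real polynomial without constant term whose absolute coefficients sum to at most $c_m$. Here $c_m\in(0,1]$ depends only on $m$.*

*Proof.* For $\mathbf s\in[-1,1]^\ell$, let $\varpi_{\mathbf s}$ be the convolution of the laws $\pi_{i,s_i}$ attached to the $A_i$. The supports overlap boundedly, so the resulting function has $\mathscr C^k$ norm $O(1)$. Since $\ell=O(M^d)$, (6.6) and Lemma 6.2(i) give

$$\hat\varpi_{\mathbf s}\approx_{M^{(j+1)d}}\operatorname{ex}\Big(\sum s_iA_i\Big)\hat\varpi_{\mathbf 0}.\tag{6.7}$$

Taking $s_i=s\epsilon_i$ proves (i).

For (ii), let $\zeta_1,\dots,\zeta_\ell$ be independent and uniform on $m+1$ fixed points of $[-1,1]$. By solving a Vandermonde system, we find functions $q_0=1,q_1,\dots,q_m$ on these points such that $E\,q_l(\zeta_1)e^{\zeta_1x}\equiv x^lEe^{\zeta_1x}$ as series in $x$. Write $e^{sF(x)}\equiv\sum_{|\mu|\le m}f_\mu(s)x^\mu$, and put

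$$w_s(\zeta)=\sum_{|\mu|\le m}f_\mu(s)\prod_iq_{\mu_i}(\zeta_i).$$

At most $m$ factors in each product differ from 1. So $|w_s-1|\le C_m(e^{c_m}-1)\le1$ for small $c_m$. By construction,

$$E\,w_s(\zeta)e^{\sum\zeta_ix_i}\equiv e^{sF(x)}\,Ee^{\sum\zeta_ix_i}.$$

In particular, $w_s$ is a probability density, and $w_0=1$. Define the mixture $\pi_s=E[w_s(\zeta)\varpi_\zeta]$. Substitute $x_i=A_i$ and use (6.7) and Lemma 6.2(i). With index $M^{(j+1)d}$ throughout,

$$\hat\pi_s\approx E\Big[w_s\operatorname{ex}\Big(\sum\zeta_iA_i\Big)\Big]\hat\varpi_{\mathbf0}\approx\operatorname{ex}(sA)\,E\Big[\operatorname{ex}\Big(\sum\zeta_iA_i\Big)\Big]\hat\varpi_{\mathbf0}\approx\operatorname{ex}(sA)\,\hat\pi_0.\qquad∎$$

### Proofs of the lower bounds

*Proof of Theorem 6.1.* Let $j_*$ be the first index with $r_{j_*}\ge\Delta^{1/k}$. We shall construct random functions $H_1,\dots,H_J$ of $\mathscr C^k$ norm $O(1)$, where $H_j$ is generated from $\chi_j$ and fresh randomness. Put

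$$h=-\Delta F_{j_*}+\sum_{j=1}^JH_j,\qquad X_j=\Delta(F_0-F_{\min(j,j_*)})+H_1+\dots+H_j.$$

By Lemma 6.1(ii), $\|h\|_{\mathscr C^k}=O(1)$. On the design grid, $X_J=h+\Delta1_{C_2}$.

We show by induction on $j$ that there are a probability law $\varrho_j$ and a set $I_j$ of $O(1)$ *types* such that, uniformly in $\chi_j$,

$$E[e^{\langle X_j,t\rangle}\mid\chi_j]\approx_n\hat\varrho_j\prod_{z\in\Lambda_j}\operatorname{ex}\Big(\sum_{i\in I_j}c_{z,i}A_{z,i}\Big).\tag{6.8}$$

Each type $i$ has nonrandom parameters $p_i,a_i,\nu_i$, and the following hold.

(a) Neither $\varrho_j$ nor $A_{z,i}$ depends on $\chi_j$. The polynomial $A_{z,i}$ is homogeneous of degree $p_i$ and tunable at $z$, and $\|A_{z,i}\|\le a_i$.

(b) The coefficient $c_{z,i}$ is a function of the restriction of $\chi_j$ to an $O(r_j)$-neighborhood of $z$. It vanishes if that restriction is constant, and $|c_{z,i}|\le\nu_i$.

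(c) $\nu_i\ge1$ and

$$a_i\nu_i^{1+\alpha}=O\{\delta^{p_i}M^{-d^2}(r_j/R)^\beta\}.\tag{6.9}$$

For $j=0$ we have $X_0=0$, and we take $I_0$ empty. Suppose the assertion holds for some $j<J$, and condition on $\chi_{j+1}$.

*Step 1: the next part of the jump.* If $j<j_*$, we must add $\Delta(F_j-F_{j+1})$ to $X_j$. By (6.3) and Lemma 6.2, this adds to (6.8) a linear type, labelled $0$, with

$$A_{z,0}=r_j^k\langle b_{j,z},t\rangle,\qquad c_{z,0}=\Delta r_j^{-k}\{\chi_j(z)-E[\chi_j(z)\mid\chi_{j+1}]\}.$$

Its parameters are $p_0=1$, $\nu_0=\Delta r_j^{-k}\ge1$ and $a_0=O(n^{1/2}r_j^{k+d/2})$. Since $n^{-\eta/2}\le\delta M^{-d^2}$, condition (6.1) gives

$$a_0\nu_0^{1+\alpha}=O\{\delta M^{-d^2}(r_j/R)^{\beta/2}\}.\tag{6.10}$$

The polynomial $A_{z,0}$ is tunable by Lemma 6.2(iii), with $\pi_s$ the point mass at $sr_j^kb_{j,z}$.

By (6.9), (6.10) and $\nu_i\ge1$, both $\|A_{z,i}\|_\delta$ and $\|c_{z,i}A_{z,i}\|_\delta$ are $O(M^{-d^2})$ for every type. For $y\in\Lambda_{j+1}$, let $V_y$ be the sum of $c_{z,i}A_{z,i}$ over all types and over the $O(M^d)$ sites $z\in y+\Theta_{j+1}[0,1)^d$. Lemma 6.2(i) turns the product over $z$ into $\prod_y\operatorname{ex}(V_y)$. Averaging over $U_{j+1}$ and applying Lemma 6.3 turns it into $\prod_y\operatorname{ex}(V'_y)$. Both replacements have index $O(n)$.

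*Step 2: the terms of $V'_y$.* Expand (6.5) by multilinearity. For $q=1$, type $0$ contributes nothing, because its coefficients are centered. For $i\in I_j$, property (b) and Lemma 6.1(iii) give

$$|E[c_{z,i}\mid\chi_{j+1}]|\le\nu':=C\nu_i/M.$$

The contribution of type $i$ is thus $\nu'A'$, where $A'=\sum_z\epsilon_zA_{z,i}$ with $|\epsilon_z|\le1$. By Lemma 6.4(i), $A'$ is tunable at $y$. Homogeneous polynomials of positive degree in disjoint sets of variables are orthogonal, and the $A_{z,i}$ split into $O(1)$ such orthogonal families. Hence $\|A'\|\le a':=CM^{d/2}a_i$. Since $d/2-1-\alpha=\beta$,

$$a'(\nu')^{1+\alpha}=O(M^\beta a_i\nu_i^{1+\alpha}),$$

which gives (6.9) at level $j+1$.

For $q\ge2$, fix types $i_1,\dots,i_q$ of total degree $p\le m$. Their contribution is a sum of $O(M^{dq})$ products $A_{z_1,i_1}\cdots A_{z_q,i_q}$, with coefficients $O(\prod_l\nu_{i_l})$. Write it as $\nu'A'$, where $\nu'=CM^{dq}\prod_l\nu_{i_l}$. For large $C$, Lemma 6.4(ii) shows that $A'$ is tunable at $y$, and $\|A'\|\le a':=\prod_la_{i_l}$. By (6.9) and (6.10),

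$$a'(\nu')^{1+\alpha}=O\{\delta^pM^{dq(1+\alpha)-qd^2}(r_j/R)^{q\beta/2}\}.$$

As $1+\alpha\le d/2$ and $q\ge2$, this again gives (6.9) at level $j+1$.

Each $A'$ depends on $\chi_{j+1}$ only through its pattern of zeros and ones on $O(1)$ sites around $y$, and it is zero if this pattern is constant. Introduce one new type for each of the terms above and each nonconstant pattern. Its polynomial is $A'$ evaluated for that pattern. Its coefficient is $\nu'$ if the pattern occurs at $y$, and zero otherwise. There are $O(1)$ new types, and they satisfy (a), (b) and (6.9).

*Step 3: cancellation.* It remains to remove the new types with $\nu_i<1$. For each such type and each $y$, draw independently a function from the law $\pi_s$ attached to $A_{y,i}$, with $s=-c_{y,i}\in[-1,1]$. Let $H_{j+1}$ be the sum of these functions. By bounded overlap, its $\mathscr C^k$ norm is $O(1)$.

By (6.6) and Lemma 6.2(i), adding $H_{j+1}$ deletes the terms $c_{y,i}A_{y,i}$ from $V'_y$. It also multiplies the transform by the corresponding factors $\hat\pi_0$. These do not depend on $\chi_{j+1}$, and we absorb them into $\hat\varrho_{j+1}$. The total index of the error is $O(r_{j+1}^{-d}M^{(j+1)d})=O(n)$. This completes the induction.

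For $j=J$, the two choices in (6.2) give products (6.8) which differ in only $O(1)$ factors. By Lemma 6.2(ii), each of these factors is within $O(\delta)$ of 1 in the norm $|\cdot|_1$. For a large constant $v$, the two laws of the data are therefore at total variation distance $O(\delta+n\delta^{m+1})\to0$. Lemma 6.1(i) gives the separation of the boundaries. ∎

*Proof of Theorem 4.2.* (i) Let $\rho=2c(N\Delta_n^2)^{-1/d}$ and $h=0$. Consider the graphs of $\psi_j(x')=1/2-(\rho-|x'-z_j|)_+$, for of the order of $\rho^{1-d}$ centers $z_j$ at mutual distances at least $4\rho$. These graphs are at mutual Hausdorff distances at least $\rho$. The Kullback–Leibler divergences between the corresponding laws are $O(n\Delta_n^2\rho^d)=O(c^d\log n)$. Since $\gamma^*<1/2$, the number of hypotheses is at least a fixed positive power of $n$. Fano's inequality gives the claim for small $c$.

For (ii) and (iii), we apply Theorem 6.1 with $\Delta=n^{-\gamma'}$ for some $\gamma'<\gamma$. Multiply the data by $n^{\gamma'-\gamma}\to0$ and add independent Gaussian noise to bring the variance to 1. For large $n$ this yields two priors on $\mathscr G_0(n^{-\gamma})$, and it does not increase the total variation distance. An estimate with error less than $R/2$ identifies the prior, so $R/2$ is unattainable. It remains to check the hypotheses of Theorem 6.1. Note that $\gamma^*<k/d$.

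(ii) Here $\kappa>0$. Take $\alpha=(d+2)/(4k-2)$ and $\beta=\kappa/(2k-1)$, whose sum is $d/2-1$. The expression in (6.1) does not depend on $r$, and equals

$$(n^{2k-1}\Delta^{4k+d}R^\kappa)^{1/(2k-1)}.\tag{6.11}$$

Choose $\gamma'\in(\gamma_0,\gamma)$ and $R=n^{-\vartheta(\gamma')-\epsilon'}$ with $\epsilon'>0$. Then (6.1) holds. Since $0<\vartheta(\gamma')<\gamma_0/k<\gamma'/k$, we also have $\Delta^{1/k}\le R\le R_0$ for small $\epsilon'$ and large $n$. Taking $\gamma'$ close to $\gamma$ and $\epsilon'$ small proves (ii).

(iii) Choose $\gamma^*<\gamma'<\min(\gamma,k/d)$ and $R=R_0$. If $\kappa>0$ and $d\le4k$, use the same $\alpha$ and $\beta$. Then (6.11) is a negative power of $n$, up to a constant.

In the other cases take $\alpha=d/2-1$ and $\beta=0$, so that the expression in (6.1) is $n\Delta^dr^{-\kappa}$. If $\kappa>0$ and $d>4k$, its maximum is attained at $r=n^{-1/d}$ and equals $n^{d(\gamma^*-\gamma')}$. If $\kappa\le0$, its maximum is attained at $r=\Delta^{1/k}$ and equals $n^{1-\gamma'/\gamma_0}$. In both cases (6.1) holds, and $R_0/2$ is unattainable. ∎
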